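# Maximal Finitely Axiomatizable Interval Temporal Logics over Finite and Strongly Discrete Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Shoham's logic HS has a modality for each of Allen's relations between intervals. Its decidable fragments are known both over finite and over strongly discrete linear orders, but the decision procedures do not say from which principles the valid formulas follow. We prove that over each of these two classes, with point-intervals excluded, the maximal fragments that are finitely axiomatizable with the standard modal rules are exactly the maximal decidable ones. In particular, we give explicit finite axiom systems for $A\bar AB\bar B$ over finite orders, and for $AB\bar B\bar L$ over strongly discrete orders, the natural numbers, and the integers. Decidability alone is not enough: the fragment $\bar AB$ is decidable over finite orders, and we show that it has no finite axiomatization there.

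## 1 Introduction

The interval temporal logic HS [8] is the modal logic of Allen's relations [1]. It is undecidable, and much work has gone into finding its decidable fragments. Montanari, Puppis, Sala, and Sciavicco proved that $AB\bar B$ is decidable over $\mathbb N$ [13]. Bresolin, Sala, and Sciavicco extended this to $AB\bar B\bar L$ over all strongly discrete orders, where that fragment is maximal [4]. Over finite orders the larger fragment $A\bar AB\bar B$ is still decidable, although not in primitive recursive time [12]. For both classes the classification is now complete [3].

Much less is known about deduction. Venema axiomatized HS over all linear orders using an irreflexivity rule, which has a side condition [15]. Goranko, Montanari, and Sciavicco gave standard axiom systems for the neighborhood fragment $A\bar A$ [7]. Hodkinson, Montanari, and Sciavicco showed that almost all fragments of the logic CDT with a binary modality are not finitely axiomatizable [9]. To our knowledge, no finite standard system was known for any fragment of HS containing both $A$ and $B$.

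We determine the maximal finitely axiomatizable fragments over the two classes:

- over finite orders, they are $A\bar AB\bar B$ and its mirror image $A\bar AE\bar E$;
- over strongly discrete orders, they are $AB\bar B\bar L$, its mirror image $\bar AE\bar EL$, and $A\bar A$.

The hardest case is $A\bar AB\bar B$. Its satisfiability problem depends on *how many* intervals of each type end at a point, and the language has no operator that counts them. Our axioms therefore give at first only a structure in which an interval may have several copies. We show that, as long as few intervals are in a given state, formulas of bounded size can tell them apart. This forces their copies to agree. When many intervals are in a state, Dickson's lemma shows that the copies are not needed.

Atoms and compass structures are adapted from [4, 13], and the use of Dickson's lemma on rows comes from [12]. Structures with copies resemble the quasimodels of [6], and the graph of consistent atoms follows Kozen and Parikh [10].

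Section 2 introduces the logics. Section 3 contains the completeness theorems, first for finite and then for arbitrary strongly discrete orders. Section 4 proves maximality, and Section 5 lists what remains open.

## 2 The logic HS and its fragments

### 2.1 Syntax and semantics

A linear order is *strongly discrete* if finitely many points lie between any two of its points. We write SD for the class of these orders and Fin for the class of finite orders. An *interval* is a pair $[x,y]$ with $x<y$. It is related to $[x',y']$ by

- $A$ if $y=x'$, and $L$ if $y<x'$;
- $B$ if $x=x'$ and $y'<y$, and $E$ if $x<x'$ and $y=y'$;
- $D$ if $x<x'$ and $y'<y$, and $O$ if $x<x'<y<y'$.

A bar denotes the inverse relation. HS is the modal logic with a diamond $⟨R⟩$, and its dual $[R]$, for each of these twelve relations. Proposition letters denote arbitrary sets of intervals.

A *fragment* is a set of modalities. Since $⟨L⟩p$ is equivalent to $⟨A⟩⟨A⟩p$, we regard $L$ as present, as an abbreviation, whenever $A$ is. The same applies to $\bar L$ and $\bar A$. Reversing time turns each fragment into its *mirror image*, and preserves both Fin and SD.

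A fragment is *finitely axiomatizable* over a class if its valid formulas are exactly those derivable from finitely many axioms in normal modal logic. The only rules are modus ponens, necessitation, and uniform substitution.

We use the following classification [3], which builds on [2, 4, 11, 12].

**Proposition 1.**

1. *Over Fin, a fragment is decidable iff it is included in $A\bar AB\bar B$ or $A\bar AE\bar E$.*
2. *Over SD, a fragment is decidable iff it is included in $AB\bar B\bar L$, $\bar AE\bar EL$, or $A\bar A$.*
3. *The fragments $\bar ABL$ and $\bar A\bar BL$ are undecidable over $\mathbb N$.*

### 2.2 Atoms and states

We treat $A\bar AB\bar B$ and $AB\bar B\bar L$ together, writing $Y$ for $\bar A$ in the first and for $\bar L$ in the second. We abbreviate

$$u=[B]\bot,\qquad \mathsf C\psi=\psi\vee⟨\bar B⟩\psi,\qquad \Diamond\psi=\mathsf C\psi\vee\mathsf C⟨A⟩\psi,$$

$$\mathsf X\psi=⟨A⟩(u\wedge\psi),\qquad \tilde{\mathsf X}\psi=\neg\mathsf X\neg\psi,\qquad \mathsf G\psi=\tilde{\mathsf X}\psi\wedge[A]\tilde{\mathsf X}\psi .$$

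Thus $u$ marks unit intervals, $\mathsf X$ refers to the next unit interval, and $\mathsf G$ refers to all following ones. At the first unit interval of an order, $\Diamond\psi$ says that $\psi$ holds somewhere.

A *point formula* is a Boolean combination of formulas $⟨A⟩\psi$. Its truth depends only on the right endpoint. For point formulas $\theta,\eta$, the formula $\theta\,\mathsf U\,\eta=⟨A⟩(\eta\wedge[B]\theta)$ expresses the strict until.

A *closure* $\Phi$ is a finite set of formulas that is closed under subformulas, contains $⟨B⟩\top$, and contains $⟨\bar B⟩\psi$ whenever it contains $⟨A⟩\psi$. An *atom* is a truth assignment on $\Phi$ that respects the Boolean connectives. We identify it with the set of formulas it makes true, and also with the conjunction of its literals. Put $\Phi_R=\{\psi:⟨R⟩\psi\in\Phi\}$. The *$R$-requests* of an atom $F$ form the set $\mathrm{Req}_R(F)=\{\psi:⟨R⟩\psi\in F\}$. A *unit atom* is one without $B$-requests.

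We view an atom as a transition between two *states*:

$$\mathrm{in}(F)=\big(\mathrm{Req}_B(F),\ \mathrm{Req}_{\bar B}(F)\cup(F\cap\Phi_{\bar B}),\ \mathrm{Req}_Y(F)\big),$$

$$\mathrm{out}(F)=\big(\mathrm{Req}_B(F)\cup(F\cap\Phi_B),\ \mathrm{Req}_{\bar B}(F),\ \mathrm{Req}_Y(F)\big).$$

If both equal $\sigma$, then $F$ is a *loop* at $\sigma$. A unit atom is never a loop. A transition can only enlarge the first component and shrink the second, so a state that has been left is never entered again. Let $\mathrm{In}_\sigma$ and $\mathrm{Out}_\sigma$ be the disjunctions of the atoms with $\mathrm{in}(F)=\sigma$ and $\mathrm{out}(F)=\sigma$, respectively.

### 2.3 Compass structures with copies

Intervals with a common left endpoint form a column, and intervals with a common right endpoint form a row. We allow several columns to start at the same point.

**Definition 2.** A *$\Phi$-structure* on $\{0,\dots,N\}$ is a finite family of *columns*. A column $c$ has a *start* $x<N$ and an atom $c(y)$ for each $x<y\le N$. Every $x<N$ is the start of some column, and columns with the same start are *twins*. Let $S_y$ be the set of atoms $c(y)$ in row $y$, with $S_0=\emptyset$. We require:

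- **(M1)** The first atom of $c$ is a unit atom, $\mathrm{in}(c(y+1))=\mathrm{out}(c(y))$, and $c(N)$ has no $\bar B$-request.
- **(M2)** All columns with start $x$ have the same first atom $F_x$.
- **(M3)** An atom of $S_y$ contains $⟨A⟩\psi\in\Phi$ iff $y<N$ and $F_y$ makes $\mathsf C\psi$ true.
- **(M4)** $F_x$ contains $⟨\bar A⟩\psi\in\Phi$ iff some atom of $S_x$ contains $\psi$.

A structure is a Kripke model on the pairs $(c,y)$. The relations $B$ and $\bar B$ act within columns, $A$ leads from row $y$ to all positions of all columns with start $y$, and $\bar A$ is its inverse. By induction on $\psi\in\Phi$, the formula $\psi$ is true at $(c,y)$ iff $\psi\in c(y)$. A structure with one column per start is an ordinary finite interval model.

## 3 Axiomatizing the maximal decidable fragments

Our systems for $A\bar AB\bar B$ and $AB\bar B\bar L$ share the following axioms, in which $\theta,\eta$ are point formulas.

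- **(C1)** The usual finitely many axioms of the tense logic of strict linear orders [5], with $⟨\bar B⟩$ as future and $⟨B⟩$ as past.
- **(C2)** $u\vee⟨B⟩u$; $\quad⟨B⟩\top\wedge[B]⟨\bar B⟩p\to p\vee⟨\bar B⟩p$; $\quad⟨\bar B⟩\top\wedge[\bar B]⟨B⟩p\to p\vee⟨B⟩p$.
- **(C3)** $\mathsf Xp\to\tilde{\mathsf X}p$; $\quad⟨A⟩p\leftrightarrow\mathsf{XC}p$.
- **(C4)** $\tilde{\mathsf X}p\wedge\mathsf G(p\to\tilde{\mathsf X}p)\to\mathsf Gp$.
- **(C5)** $⟨\bar B⟩\theta\leftrightarrow⟨A⟩\theta$; $\quad\mathsf G\theta\to[A]\theta$; $\quad\theta\,\mathsf U\,\eta\leftrightarrow\mathsf X(\eta\vee(\theta\wedge\theta\,\mathsf U\,\eta))$.
- **(C6)** $p\wedge[B]p\wedge⟨\bar B⟩\neg p\wedge[\bar B]\big([B]p\to(p\wedge\theta)\vee(\neg p\wedge\eta)\big)\to\theta\,\mathsf U\,\eta$.
- **(C7)** $⟨Y⟩p\to[B]⟨Y⟩p\wedge[\bar B]⟨Y⟩p$.

All of them are valid over SD. For (C6), consider the shortest extension of the current interval at which $p$ fails.

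By (C3), every point formula is provably equivalent to some $\mathsf X\psi$ or $\neg\mathsf X\psi$. Hence a scheme with point formulas amounts to at most four axioms, obtained by taking each of $\theta,\eta$ of the form $\mathsf Xq$ or $\neg\mathsf Xq$ with a fresh letter $q$.

Below, $\vdash$ and consistency refer to the system under discussion. By (C1) and (C2), if $\psi$ is consistent, then so is $u\wedge\mathsf C\psi$.

The next lemma describes a state by two formulas. This lets a single axiom deal with states of any size.

**Lemma 3.** *For every state $\sigma$ there are formulas $p_\sigma,q_\sigma$ such that the following are provable:*

1. *$\mathrm{Out}_\sigma\to p_\sigma\wedge[B]p_\sigma\wedge[\bar B]q_\sigma$, and its converse under the assumption $⟨\bar B⟩\top$;*
2. *$\neg u\to(\mathrm{In}_\sigma\leftrightarrow[B]p_\sigma\wedge q_\sigma\wedge[\bar B]q_\sigma)$;*
3. *$\mathrm{In}_\sigma\to(p_\sigma\leftrightarrow\mathrm{Out}_\sigma)$.*

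*Proof.* Let $\sigma=(P,Q,K)$, and let $\kappa$ say that the set of $Y$-requests is $K$. Put

$$p_\sigma=\kappa\wedge\bigwedge_{\psi\in\Phi_B\setminus P}\neg\psi\wedge\bigwedge_{\psi\in Q}⟨\bar B⟩\psi,\qquad q_\sigma=\bigwedge_{\psi\in\Phi_{\bar B}\setminus Q}\neg\psi\wedge\bigwedge_{\psi\in P}⟨B⟩\psi .$$

Item 3 is propositional. Items 1 and 2 follow conjunct by conjunct from (C1) and (C7), except for two steps. These lead from $[\bar B]⟨B⟩\psi$ to $\psi\vee⟨B⟩\psi$ and from $[B]⟨\bar B⟩\psi$ to $\psi\vee⟨\bar B⟩\psi$, and they are given by (C2). ∎

Fix a closure containing $\mathsf X\top$. A *node* is a consistent unit atom. We draw an edge from $a$ to $b$ if $a\wedge\mathsf Xb$ is consistent. A node has a successor iff it contains $\mathsf X\top$.

By (C3), $\mathsf Xb$ decides $\mathsf X\psi$ for every $\psi$ decided by $b$. Hence an edge respects every theorem that relates formulas decided by $a$ to such formulas $\mathsf X\psi$. We use this without further comment.

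**Lemma 4.** *If every node reachable from $a$ in at least one step makes $\psi$ true, then $\vdash a\to\mathsf G\psi$.*

*Proof.* Let $\delta$ be the disjunction of these nodes. The formula $u$ provably implies the disjunction of all nodes. Thus $\vdash a\to\tilde{\mathsf X}\delta$ and $\vdash\delta\to\tilde{\mathsf X}\delta$. Necessitation and (C4) give $\vdash a\to\mathsf G\delta$. ∎

### 3.1 A completeness theorem for finite structures

In this subsection $Y=\bar A$. With $\ell=[A]\bot$, define

$$\mathsf R\psi=⟨A⟩⟨\bar A⟩\psi\vee\Big(\ell\wedge\big(\psi\vee⟨\bar A⟩⟨\bar B⟩(\ell\wedge\psi)\vee⟨B⟩⟨A⟩(\ell\wedge\psi)\big)\Big).$$

In an interval model, $\mathsf R\psi$ says that $\psi$ holds somewhere in the current row. In a $\Phi$-structure it has this meaning in every row $y<N$. It provably distributes over finite disjunctions.

The system $\mathbf{Ax}_{\rm Fin}$ consists of (C1)–(C7) and the following axioms, all valid over Fin.

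- **(F1)** $p\to\mathsf Rp$; $\quad\mathsf R\theta\to\theta$; $\quad u\wedge\mathsf R(u\wedge p)\to p$; $\quad u\wedge\mathsf R\neg u\to⟨\bar A⟩\top$.
- **(F2)** $\mathsf X⟨\bar A⟩p\leftrightarrow\mathsf X\top\wedge\mathsf Rp$.
- **(F3)** $\mathsf X\top\to\big(\mathsf R(p\wedge[B]p\wedge[\bar B]q)\leftrightarrow\mathsf{XR}(\neg u\wedge[B]p\wedge q\wedge[\bar B]q)\big)$.
- **(F4)** $p\wedge⟨\bar A⟩\top\to⟨\bar A⟩([\bar A]\bot\wedge⟨A⟩p)$; $\quad\mathsf X\top\to\neg\mathsf{GX}\top$.

Axiom (F3) compares $[x,y]$ with $[x,y+1]$, and (F4) provides the two endpoints of the order. We first obtain a structure with copies.

**Lemma 5.** *If $\varphi$ is consistent and the closure $\Phi$ contains $\Diamond\varphi$, then there is a $\Phi$-structure with $\Diamond\varphi\in F_0$.*

*Proof.* Take nodes over a closure containing $\Phi$, $\mathsf X\top$, and $\mathsf RH$ for every $\Phi$-atom $H$. By (F4), the formula $[\bar A]\bot\wedge(\varphi\vee⟨A⟩\varphi)$ is consistent. Passing to the unit prefix and using (C7), we find a node $a_0$ consistent with $[\bar A]\bot\wedge\Diamond\varphi$. By (F4) and Lemma 4, there is a path $a_0,\dots,a_{N-1}$ whose last node does not contain $\mathsf X\top$.

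Let $F_x$ be the restriction of $a_x$ to $\Phi$, and let $T_y=\{H:\mathsf RH\in a_{y-1}\}$. The atoms in $T_y$ are consistent. By (F1):

- $F_{y-1}$ belongs to $T_y$ and is its only unit atom;
- $T_1=\{F_0\}$;
- the atoms of $T_y$ agree with $a_{y-1}$ on formulas $⟨A⟩\psi$.

By (C5), $\vdash⟨A⟩\top\leftrightarrow⟨\bar B⟩\top$. Together with $\mathsf R\theta\to\theta$, this shows that the atoms of $T_N$ have no $\bar B$-request. It also supplies the assumption needed in Lemma 3(1), so that (F3) gives

$$\vdash\mathsf X\top\to\big(\mathsf R\,\mathrm{Out}_\sigma\leftrightarrow\mathsf{XR}(\neg u\wedge\mathrm{In}_\sigma)\big).$$

Hence, for $y<N$, the out-states of $T_y$ are exactly the in-states of the non-unit atoms of $T_{y+1}$.

Take as columns with start $x$ all sequences with $c(x+1)=F_x$, $c(y)\in T_y$, and $\mathrm{in}(c(y+1))=\mathrm{out}(c(y))$. Every atom of $T_y$ can be extended backwards to a unit atom and forwards to row $N$. So $S_y=T_y$, and (M1) and (M2) hold. Condition (M3) follows from (C3). Condition (M4) follows from (F2) and the choice of $a_0$. ∎

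We next give a condition under which copies can be eliminated. A column $c$ is *in state* $\mathrm{out}(c(y))$ at row $y$. The rows at which it is in a given state are consecutive. We call them its *stay* in that state, and the first of them its *entry*.

**Definition 6.** Fix $k\ge2$. By induction on $y$, a state $\sigma$ is *rich* at row $y$ if

- columns with at least $k$ different starts are in $\sigma$ at row $y$, or
- some column is in $\sigma$ at row $y$ and was in a rich state at row $y-1$.

Otherwise $\sigma$ is *poor* at $y$. A structure is *$k$-rigid* if, whenever $c$ is in a poor state at a row $y\le N-2$, every twin $c'$ of $c$ has $c'(y+1)=c(y+1)$.

**Lemma 7.** *For every closure $\Phi$ there is $k\ge2$ with the following property. For every $k$-rigid $\Phi$-structure, there is a $\Phi$-structure with the same $F_0$ and one column per start.*

*Proof.* A *configuration* is a pair $(S,f)$, where $S$ is a set of atoms and $f$ maps states to natural numbers, with $f(\sigma)>0$ exactly for the out-states of $S$. There is a *step* from $(S,f)$ to $(S',f')$ if two conditions hold. First, $S'$ has exactly one unit atom, and this atom is related to $S$ as $F_y$ is to $S_y$ in (M3) and (M4). Second, there are positive integers $\mu(H)$ for $H\in S'$, equal to 1 on the unit atom, such that for all $\sigma$

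$$f(\sigma)=\sum_{H\text{ non-unit},\ \mathrm{in}(H)=\sigma}\mu(H),\qquad f'(\sigma)=\sum_{\mathrm{out}(H)=\sigma}\mu(H).$$

A configuration is *good* if zero or more steps lead from it to one without $A$- and $\bar B$-requests.

For fixed $S$, goodness is upward closed in $f$, since an additional column can imitate an existing one. By Dickson's lemma there are finitely many minimal good configurations. Choose $k\ge2$ at least as large as all their values. Then $(S,f)$ is good iff $(S,\min(f,k))$ is good.

Consider a $k$-rigid structure. The case $N=1$ is trivial, so let $N\ge2$. Put $f_y(\sigma)=k$ if $\sigma$ is rich at $y$. Otherwise let $f_y(\sigma)$ be the number of starts having a column in $\sigma$ at $y$. We show by downward induction that $(S_y,f_y)$ is good for $1\le y\le N-1$.

For $y=N-1$, choose for each out-state $\sigma$ of $S_y$ one atom of $S_N$ with in-state $\sigma$. Give it multiplicity $f_y(\sigma)$, and add $F_{N-1}$. This is a step to a configuration without $A$- and $\bar B$-requests.

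For $y\le N-2$, assign multiplicities to $S_{y+1}$ as follows. If $\mathrm{in}(H)$ is rich at $y$, let $\mu(H)=k$. Otherwise let $\mu(H)$ be the number of starts having a column with atom $H$ in row $y+1$. This defines a step from some $(S_y,f)$ to some $(S_{y+1},f')$.

By rigidity, $f$ agrees with $f_y$ on poor states, and $f\ge k$ on rich ones. Thus $\min(f,k)=f_y$. Moreover, $f'\ge f_{y+1}$. Indeed, if some atom of $S_{y+1}$ leads to $\sigma$ from a rich state, then $f'(\sigma)\ge k$. If none does, then $f'(\sigma)$ is at least the number of starts in $\sigma$ at row $y+1$, and this number is at least $f_{y+1}(\sigma)$. Hence $(S_{y+1},f')$ is good, and so are $(S_y,f)$ and $(S_y,f_y)$.

Finally, $(S_1,f_1)$ describes a single column with atom $F_0$. A sequence of steps witnessing that it is good builds the required structure row by row. ∎

Twins are required to agree only in their first atom. The key lemma says that, for a large enough closure, this already implies rigidity.

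**Lemma 8.** *For every closure $\Phi$ and every $k\ge2$, there is a closure $\Psi\supseteq\Phi$ such that the restriction to $\Phi$ of any $\Psi$-structure is $k$-rigid.*

*Proof.* Atoms and states refer to $\Phi$ throughout.

**The formulas.** Nested diamonds $⟨B⟩$ or $⟨\bar B⟩$ count the positions of a column that satisfy a formula, up to any fixed bound. For every state $\sigma$, define $e_{\sigma,0},\dots,e_{\sigma,k}$ as follows:

- $e_{\sigma,0}=\mathrm{Out}_\sigma\wedge\neg\mathrm{In}_\sigma$, which marks the entry into $\sigma$;
- $e_{\sigma,h+1}$ says that $e_{\sigma,h}$ holds and that at least $k$ later positions of the column are loops at $\sigma$ satisfying $\mathsf Re_{\sigma,h}$.

The *name* of a position $(c,y)$ consists of the following data about the earlier positions of $c$:

- the set of their non-loop atoms;
- for each $\sigma$ and $h\le k$, the number of them, capped at $k$, that are loops at $\sigma$ and satisfy $\mathsf Re_{\sigma,h}$.

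There are finitely many names, and each is expressed by a formula $\nu$. With $H,H'$ ranging over atoms, put

$$w_\sigma=\mathrm{In}_\sigma\wedge\bigvee_{\nu,\ H\ne H'}\big(\mathsf R(\mathrm{In}_\sigma\wedge\nu\wedge H)\wedge\mathsf R(\mathrm{In}_\sigma\wedge\nu\wedge H')\big),$$

$$\tau_{\sigma,H}=⟨\bar B⟩(w_\sigma\wedge[B]\neg w_\sigma\wedge H).$$

Let $\Psi$ be a closure containing $\Phi$ and all $\tau_{\sigma,H}$.

Suppose that the restriction of a $\Psi$-structure is not $k$-rigid, and let $t\le N-2$ be the least row at which rigidity fails. A column in a poor state was in poor states at all earlier rows. So (M2) and the minimality of $t$ give:

(∗) If a column is in a poor state at a row $y\le t$, then all its twins agree with it up to row $y$.

**Claim 1.** *Let $c$ be in a poor state $\sigma$ at row $y\le t$, with entry $z$. For some $h\le k$, the formula $e_{\sigma,h}$ holds at $(c,z)$ and fewer than $k$ rows in $(z,y]$ satisfy $\mathsf Re_{\sigma,h}$.*

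If $e_{\sigma,k}$ fails at $(c,z)$, take the greatest $h$ for which $e_{\sigma,h}$ holds. Otherwise take $h=k$, and suppose that $k$ rows in $(z,y]$ satisfy $\mathsf Re_{\sigma,k}$.

The state $\sigma$ is poor throughout $[z,y]$. By (∗), columns that enter it at different rows of this range have different starts. Now suppose that a range $(z',y']\subseteq(z,y]$ contains $k$ rows satisfying $\mathsf Re_{\sigma,j}$. Then $k$ columns with different starts enter $\sigma$ there and satisfy $e_{\sigma,j}$ on entry. They cannot all be in $\sigma$ at $y'$. So one of them has its whole stay strictly between $z'$ and $y'$. If $j>0$, that stay contains, after its entry, $k$ rows satisfying $\mathsf Re_{\sigma,j-1}$.

Applying this for $j=k,\dots,0$ gives $k+1$ strictly nested stays. Their columns have different starts and are all in $\sigma$ at some row of $[z,y]$. This contradicts the fact that $\sigma$ is poor there.

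**Claim 2.** *If $c$ and $c'$ are in the same poor state $\sigma$ at row $y\le t$, and have the same name at row $y+1$, then they have the same start.*

We use induction on $y$. Let their entries into $\sigma$ be $z\le z'$, and take $h$ from Claim 1 for $c'$. If $z<z'$, then $c$ loops at row $z'$, which satisfies $\mathsf Re_{\sigma,h}$. The $(\sigma,h)$-count of $c$ then exceeds that of $c'$, and the latter is below $k$. This contradicts the equality of names, so $z=z'$.

The name contains only one non-loop atom leading into $\sigma$. Hence $c(z)=c'(z)$. If this is a unit atom, both columns start at $z-1$. Otherwise they are in the same poor state at row $z-1$ and have the same name at row $z$, and the induction hypothesis applies.

**The contradiction.** Take twins $c,c'$ such that $c$ is in a poor state $\sigma$ at row $t$ and $c(t+1)\ne c'(t+1)$. By (∗) they agree up to row $t$. So they have the same entry $z$ into $\sigma$ and the same name at row $t+1$. Thus $w_\sigma$ holds in both columns at row $t+1$.

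It holds at no earlier position of either column. Up to row $z$, the conjunct $\mathrm{In}_\sigma$ fails. In a row $y+1$ with $z\le y<t$, two positions with in-state $\sigma$ and equal names have the same start by Claim 2. They therefore have the same atom, by the minimality of $t$.

Consequently $\tau_{\sigma,c(t+1)}$ is true at the first position of $c$ and false at that of $c'$. This contradicts (M2) for $\Psi$. ∎

**Theorem 9.** *The finite system $\mathbf{Ax}_{\rm Fin}$ derives exactly the $A\bar AB\bar B$-formulas valid over Fin.*

*Proof.* The axioms are valid. Conversely, let $\varphi$ be consistent. Take a closure $\Phi$ containing $\Diamond\varphi$, then $k$ from Lemma 7, and then $\Psi$ from Lemma 8. Lemma 5 gives a $\Psi$-structure with $\Diamond\varphi\in F_0$. Its restriction to $\Phi$ is $k$-rigid, so Lemma 7 gives a finite interval model of $\varphi$. ∎

### 3.2 A completeness theorem for strongly discrete structures

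Now let $Y=\bar L$. Rows can no longer be inspected, and the order may be infinite in either direction. Put $\psi^*=u\wedge\mathsf C(\psi\wedge\mathsf X\neg⟨\bar L⟩\psi)$. The system $\mathbf{Ax}_{\rm SD}$ consists of (C1)–(C7) and:

- **(L1)** $p\to[A][A]⟨\bar L⟩p$; $\quad p\to[\bar L]⟨A⟩⟨A⟩p$; $\quad⟨\bar L⟩p\to[A]⟨\bar L⟩p$.
- **(L2)** $u\wedge p\wedge\mathsf X⟨\bar L⟩\top\to\mathsf X⟨\bar L⟩(u\wedge\mathsf Xp)$.
- **(L3)** $u\wedge\neg⟨\bar L⟩p\wedge\mathsf X⟨\bar L⟩p\to\mathsf X⟨\bar L⟩p^*$.
- **(L4)** $u\wedge\mathsf X\big(\neg⟨\bar L⟩(u\wedge p)\wedge\mathsf X⟨\bar L⟩(u\wedge p)\big)\to p$.

These axioms are valid over SD. The premise of (L3) at $[x,x+1]$ says that the earliest right endpoint of a $p$-interval is $x$. The unit prefix of such an interval satisfies $p^*$.

We index paths of nodes by consecutive integers, with $a_x$ standing for $[x,x+1]$. For a point formula $\eta$, we treat $⟨A⟩\eta$ as $\top\,\mathsf U\,\eta$. A path is *complete* if it cannot be extended to the right, and every $\theta\,\mathsf U\,\eta$ in one of its nodes is followed by a node containing $\eta$. By the last axiom of (C5), membership of until formulas in the nodes of a complete path obeys the usual semantics. Prepending a finite path preserves completeness.

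Every node begins a complete path. Indeed, if $a$ contains $\theta\,\mathsf U\,\eta$, then a node containing $\eta$ is reachable from it. Otherwise Lemma 4 and (C5) would give $\vdash a\to[A]\neg\eta$. It remains to serve the finitely many until formulas in cyclic order.

A *continuation* of a state $\sigma=(P,Q,K)$ from row $y$ assigns a consistent $\Phi$-atom $H_z$ to each later row $z$ of the path, so that:

- $\mathrm{in}(H_{y+1})=\sigma$ and $\mathrm{in}(H_{z+1})=\mathrm{out}(H_z)$;
- $H_z$ agrees with $a_{z-1}$ on the formulas $⟨A⟩\psi\in\Phi$;
- every member of $Q$ occurs in some $H_z$, and every $\bar B$-request of an $H_z$ occurs in a later one.

**Lemma 10.** *For every state $\sigma$ there is a point formula $\lambda_\sigma$ such that $\vdash\mathrm{Out}_\sigma\to\lambda_\sigma$. If a node $a_{y-1}$ of a complete path contains $\lambda_\sigma$, then $\sigma$ has a continuation from row $y$.*

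*Proof.* Let $\sigma=(P,Q,K)$. Since states are never re-entered, we may assume the lemma for all other states reachable from $\sigma$. For an atom $H$, let $\hat H$ be the conjunction of its literals $\pm⟨A⟩\psi$. With $H$ ranging over consistent atoms, put

$$\theta=\bigvee_{H\text{ loop at }\sigma}\hat H,\qquad \theta_\psi=\bigvee_{H\text{ loop at }\sigma,\ \psi\in H}\hat H,\qquad \eta=\bigvee_{\mathrm{in}(H)=\sigma\ne\mathrm{out}(H)}(\hat H\wedge\lambda_{\mathrm{out}(H)}),$$

$$\lambda_\sigma=\theta\,\mathsf U\,\eta\ \vee\ \Big([A]\theta\wedge\bigwedge_{\psi\in Q}\big(⟨A⟩\theta_\psi\wedge[A]⟨A⟩\theta_\psi\big)\Big).$$

By Lemma 3 and (C1), $\mathrm{Out}_\sigma$ implies $p_\sigma\wedge[B]p_\sigma$ and $[\bar B]([B]p_\sigma\to\mathrm{In}_\sigma)$. Also, $\mathrm{In}_\sigma\wedge p_\sigma$ implies $\theta$, and $\mathrm{In}_\sigma\wedge\neg p_\sigma$ implies $\eta$. Under the assumption $⟨\bar B⟩\neg p_\sigma$, axiom (C6) therefore gives the first disjunct of $\lambda_\sigma$.

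Under the assumption $[\bar B]p_\sigma$, all later positions are loops at $\sigma$. This gives the second disjunct with $\bar B$ in place of the displayed occurrences of $A$, and (C5) converts it.

For the continuation, if the first disjunct holds, choose loops until $\eta$ holds. Then leave $\sigma$ and apply the induction hypothesis. If the second disjunct holds, choose loops throughout, serving each $\psi\in Q$ infinitely often. ∎

Let $\Phi^+$ be a closure containing $\Phi$, $\mathsf X\top$, and all $\lambda_\sigma$. From now on, nodes are taken over $\Phi^+$. On a complete path, the restriction of any node to $\Phi$ begins a column, by Lemma 10. The next lemma provides witnesses in the past.

**Lemma 11.** *Let a node $a$ contain $⟨\bar L⟩\psi\in\Phi$. There are a path $b_0,\dots,b_j=a$ and an initial part of a column with start $0$ that contains $\psi$ at a row $y<j$. This part can be continued along every complete extension of the path.*

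*Proof.* By (L1), $\psi\wedge⟨A⟩\mathsf Xa$ is consistent, and hence so is $\chi=u\wedge\mathsf C(\psi\wedge⟨A⟩\mathsf Xa)$. Let $\Psi$ be a closure containing $\Phi^+$ and $\chi$. Take a complete path of $\Psi^+$-nodes with $\chi\in b_0$, and a column of $\Psi$-atoms with start $0$.

At some row $y$, the column contains $\psi$ and $⟨A⟩\mathsf Xa$. The latter formula belongs to $b_{y-1}$, so some $b_j$ with $j>y$ extends $a$. Restrict $b_0,\dots,b_j$ to $\Phi^+$, and restrict the column up to row $y$ to $\Phi$.

Let $\sigma$ be the state of the restricted column at row $y$. The $\Psi$-atom at that row is consistent, so it contains $\lambda_\sigma$. Since $\lambda_\sigma$ is a point formula, $b_{y-1}$ contains it too. Lemma 10 gives the continuation. ∎

**Theorem 12.** *The finite system $\mathbf{Ax}_{\rm SD}$ derives exactly the $AB\bar B\bar L$-formulas valid over SD. One further axiom gives the logic of Fin, of $\mathbb N$, or of $\mathbb Z$.*

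*Proof.* Let $\varphi$ be consistent. Start with $\mathsf C\varphi$ and $⟨\bar L⟩\top$, and add $⟨\bar L⟩\psi^*$ for each of their subformulas $⟨\bar L⟩\psi$. Then add $\mathsf X⟨\bar L⟩\psi$ and $[A][A]⟨\bar L⟩\psi$ for every subformula $⟨\bar L⟩\psi$ now present. Let $\Phi$ be the least closure containing these formulas.

**Construction.** Take a complete path whose first node contains $\mathsf C\varphi$. Extend it repeatedly to the left, according to its current first node $a$:

- If $a$ has $\bar L$-requests in $\Phi$, choose the next one in a fixed cyclic order and prepend the path of Lemma 11. Give the new first node the column provided by that lemma.
- Otherwise, if $a$ contains $\mathsf X⟨\bar L⟩\top$, prepend a predecessor. One exists because $u\wedge\mathsf Xa$ is consistent by (L2).
- Otherwise stop.

Give every remaining node of the resulting path a column by Lemma 10. Each interval of a strongly discrete order now has one consistent atom.

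We show that an atom contains $⟨R⟩\psi\in\Phi$ iff the atom of some $R$-successor contains $\psi$. For $B$ and $\bar B$ this follows from the definition of a continuation. For $A$ it then follows from (C3). For $\bar L$, the implication from right to left follows from the first axiom of (L1) and the case of $A$.

**Fulfillment of $\bar L$-requests.** These requests are constant along columns, so let $⟨\bar L⟩\psi\in a_x$. We need an interval containing $\psi$ that ends before $x$.

If all $a_j$ with $j\le x$ contain $⟨\bar L⟩\psi$, the construction never stops. It then serves $\psi$ at a node to the left of $x$, as required. Otherwise there is $j<x$ such that $a_{j+1}$ contains $⟨\bar L⟩\psi$ and $a_j$ does not. There are two cases.

Suppose first that $\psi$ has the form $u\wedge\chi$. The node $a_j$ contains $\mathsf X⟨\bar L⟩\top$, so $a_{j-1}$ exists. By (L4) it contains $\psi$, and $[j-1,j]$ is a witness. Thus all requests of this form are fulfilled.

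For any other $\psi$, we have $⟨\bar L⟩\psi^*\in\Phi$, and this formula belongs to $a_{j+1}$ by (L3). It has the form just treated, so it is fulfilled. Hence some interval $[z,y]$ contains $\psi\wedge\mathsf X\neg⟨\bar L⟩\psi$. Then $a_y$ exists and does not contain $⟨\bar L⟩\psi$. By the last axiom of (L1), all nodes from $a_x$ onwards contain it. So $y<x$.

By induction on formulas, the atoms now describe a model, and this model satisfies $\varphi$.

**Subclasses.** At any interval of a strongly discrete order, $[A]\bot\vee⟨A⟩[A]\bot$ holds iff the order has a last point. Similarly, $[\bar L]\bot\vee⟨\bar L⟩[\bar L]\bot$ holds iff it has a first point. So each of Fin, $\mathbb N$, and $\mathbb Z$ is defined within SD by a formula $\beta$ without letters. A formula $\psi$ is valid over the subclass iff $\beta\to\psi$ is valid over SD. It suffices to add $\beta$ as an axiom. ∎

### 3.3 The neighborhood fragment

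We use the theorem of [7] that $A\bar A$, without point-intervals, is finitely axiomatizable over the class of all linear orders. The selection of extreme points below is in the spirit of Otto's treatment of two-variable logic over ordered domains [14].

**Theorem 13.** *The fragment $A\bar A$ is finitely axiomatizable over SD.*

*Proof.* Add to the system of [7] the following axiom, with $\theta=⟨A⟩p$, and its mirror image:

$$⟨A⟩\theta\wedge⟨A⟩[A]\neg\theta\to⟨A⟩(\theta\wedge[A]\neg\theta).$$

Both are valid over SD. Let $\varphi$ be consistent. By [7] and first-order compactness, $\varphi$ and all theorems hold at an interval $I$ of some linear order $\mathbb O$. If $I$ joins the first point to the last, a two-point model suffices. Otherwise, for every inner point, some interval ending there and some interval starting there are reachable from $I$. All theorems hold at these intervals.

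Take atoms over the $m$ subformulas of $\varphi$, $⟨A⟩\top$, and $⟨\bar A⟩\top$. The *color* of a point consists of the $A$-requests witnessed by intervals starting there and the $\bar A$-requests witnessed by intervals ending there. A color is *right-unbounded* if it occurs after every point, and *right-bounded* otherwise. The left notions are symmetric.

The first and last points, if present, have colors of their own. The points of any other color form a set defined by a formula $⟨A⟩\chi$. Removing the maximum of such a set gives another such set. By the new axioms, every right-bounded color therefore has $2m$ last points, or has fewer than $2m$ points in all. Call these points *right-extreme*, and define *left-extreme* points symmetrically.

Fix a witness interval for every request of every point. Form a finite set from the endpoints of $I$, the extreme points, and the endpoints of their witnesses. Add an ascending sequence above this set in which each right-unbounded color occurs infinitely often, if there are such colors. Do the same on the left. This gives a strongly discrete suborder $\mathbb O'$.

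An *$(s,t)$-interval* leads from color $s$ to color $t$. It can receive the atom of any other $(s,t)$-interval without violating a box. We treat each pair $(s,t)$ separately. In each of its roles, as left or as right endpoint, a point must either keep its $(s,t)$-witnesses or receive $m$ intervals of its own on which to copy their atoms.

If every $(s,t)$-interval of $\mathbb O$ starts at a left-extreme point or ends at a right-extreme point, keep all labels. All required witnesses then lie in $\mathbb O'$.

If $s$ is left-unbounded and $t$ is right-unbounded, each point concerned has infinitely many $(s,t)$-intervals in $\mathbb O'$. Allocate $m$ unused ones to each point in turn.

In the remaining case, choose in $\mathbb O'$ a set $S$ of $2m$ points of color $s$ lying before a set $T$ of $2m$ points of color $t$. Use the left-extreme points for $S$ if $s$ is left-bounded, and the right-extreme points for $T$ if $t$ is right-bounded. Divide $S\times T$ in a checkerboard pattern, so that each point of $S\cup T$ owns $m$ intervals. Treat a point $x\notin S$ of color $s$ as follows:

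- If $t$ is right-bounded, $x$ owns its intervals to $T$. If there are fewer than $m$, they are all its $(s,t)$-intervals in $\mathbb O$, and they keep their labels.
- If $t$ is right-unbounded, $x$ owns its intervals to points of color $t$ outside $T$.

Treat points of color $t$ outside $T$ symmetrically. No interval has two owners. After copying, all requests are fulfilled, and the atom of $I$ still occurs provided it is among the copied or retained witnesses. To ensure this, include $⟨A⟩\varphi$ among the formulas counted by $m$: the left endpoint of $I$ then has $\varphi$ as a request. We obtain a model of $\varphi$ over $\mathbb O'$. ∎

## 4 Limits to finite axiomatizability

The proof of Lemma 8 needs $A$, which allows a column to observe the rows it crosses. Without $A$, completeness fails for every finite system.

**Theorem 14.** *None of $\bar AB$, $\bar A\bar B$, and $\bar AB\bar B$ is finitely axiomatizable over Fin or over SD.*

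*Proof.* Let $\alpha$ be an $\bar AB\bar B$-formula valid over Fin, for instance the conjunction of a proposed set of axioms. We find an $\bar AB$-formula and an $\bar A\bar B$-formula that are valid over SD and not derivable from $\alpha$. Let $\Phi$ be the least closure containing $\Diamond\neg\alpha$, and take $k$ from Lemma 7.

**A pigeonhole formula.** Use letters $s,e,t,m$. Call a point an $s$-point if an $s$-interval ends there. Then $\hat s=⟨\bar A⟩s$ says that the left endpoint is an $s$-point. Define $\hat e$ and $\hat t$ in the same way. Let $\xi$ be the conjunction of:

- a formula, built from nested $⟨\bar A⟩$, saying that at most $k$ earlier points are $s$-points and at least $k+1$ are $t$-points;
- $⟨\bar A⟩[\bar A]\neg\hat e$ and $[\bar A]\neg(\hat e\wedge\hat t)$;
- $[\bar A]\big(\hat e\vee\hat t\to⟨\bar A⟩(m\wedge[B]\neg m\wedge(\hat s\vee\hat e))\big)$.

The last conjunct gives an injection from the earlier $e$- and $t$-points into the earlier $s$- and $e$-points. Over SD there are finitely many earlier $e$-points, so this is impossible. Hence $\neg\xi$ is valid over SD. Everything in this proof also applies with $[\bar B]\neg m$ in place of $[B]\neg m$.

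Suppose that $\neg\xi$ is derivable from $\alpha$. Then it is derivable from finitely many substitution instances of $\alpha$, without further substitution. Let $r$ exceed their modal depths, let $g=2^{r+3}$, and let $n$ be large.

**A model with one extra column.** Put $x_i=ig$ and $N=x_{2k+n+2}$. Label the unit intervals ending at $x_1,\dots,x_{2k+n+1}$ with the successive letters of $s^ke^nt^{k+1}$. Make $m$ true at $[x_i,x_{i+k}]$ for $1\le i\le k+n$. Add a second column with start $x^*=x_{k+n}$, in which $m$ holds at row $x_{2k+n+1}$. No other letter holds anywhere.

In this Kripke model, $\xi$ holds at $[N-1,N]$. So one of the chosen instances of $\alpha$ fails somewhere.

The *$d$-type* of a position is the set of $\bar AB\bar B$-formulas of depth at most $d$ true there. For $d\le r$, it is determined by two things:

- the set of $(d-1)$-types in the row at which its column starts;
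- the letters at the first, current, last, and $m$-positions of the column, together with the order of these positions and their distances.

By the usual Ehrenfeucht–Fraïssé argument on words, distances greater than $2^r$ need not be distinguished.

Put $y_{-1}=(k+1)g$ and $y_d=y_{d-1}+(k+2)g$. We claim that rows $y$ and $y+g$ have the same set of $d$-types whenever $0\le d\le r$ and $y_d\le y\le x^*-g$. We use induction on $d$. For $y_{d-1}\le z<y$, the intervals $[z,y]$ and $[z+g,y+g]$ have the same $d$-type. For $z<y_{d-1}+g$, so do $[z,y]$ and $[z,y+g]$, since both rows are far from the other distinguished positions of that column. These two matchings cover both rows, which proves the claim.

For large $n$, the rows $x^*-(k-1)g,\dots,x^*$ spaced by $g$ therefore have the same set of $r$-types. The columns starting at these $k$ points all have the same $r$-type at row $y^*=x^*+g/2$. Moreover, the two twins have equal $r$-types at every row up to $y^*$.

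**Removing the extra column.** Interpret the letters of $\alpha$ by the formulas substituted for them in the failing instance. Label every position with its $\Phi$-atom. This atom is determined by the $r$-type and the row, because $⟨A⟩\neg\alpha$ and $⟨\bar B⟩⟨A⟩\neg\alpha$ depend only on the row. We obtain a $\Phi$-structure with $\Diamond\neg\alpha\in F_0$.

Its only pair of twins agrees up to $y^*$. At that row their state is rich, so both remain in rich states afterwards. The structure is therefore $k$-rigid. By Lemma 7, $\alpha$ fails in a finite interval model, a contradiction. ∎

The remaining cases follow from Proposition 1 by recursion theory. If a satisfiability problem is recursively enumerable (r.e.) and undecidable, the corresponding validity problem is not r.e.

**Lemma 15.** *The valid formulas of $D$, $\bar D$, $O$, and $\bar O$ are not r.e. over Fin or over SD. Those of $\bar ABL$ and $\bar A\bar BL$ are not r.e. over SD.*

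*Proof.* Satisfiability over Fin is r.e., which settles that class. We turn to SD.

The logic of $D$ is the same over SD and Fin. An $O$-formula $\varphi$ is satisfiable over Fin iff $\varphi\wedge(⟨O⟩\top\to⟨O⟩[O]\bot)$ is satisfiable over SD. Indeed, the added conjunct is valid over Fin. Over SD it implies that the interval has no $O$-successor or that the order has a last point, so only finitely many points matter. The case of $\bar O$ is symmetric.

For $\bar D$, we show that satisfiability over SD is r.e. Index the intervals $[x-i,y+j]$ around the initial one by $(i,j)$. Their sets of $\bar D$-requests decrease in both arguments. By Dickson's lemma, for some $n$ these sets depend only on $\min(i,n)$ and $\min(j,n)$. Take $n$ larger than the range of any bounded coordinate, and divide the pairs into regions according to $\min(i,n+1)$ and $\min(j,n+1)$. An atom occurring in a region can be placed anywhere in it without violating a box. So we may assume that each such atom is cofinal in its region. The model is then described by the set of atoms of each region, and these finite data can be checked.

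For the last two fragments, we show that satisfiability of $A\bar AB\bar B$ over $\mathbb N$ is r.e., as in the multiset method of [12]. In a model, choose rows $y_1<y_2<\cdots$ beyond an interval satisfying $\varphi$, such that all $\bar B$-requests in row $y_i$ are fulfilled by row $y_{i+1}$. By Dickson's lemma, some two rows $y_i<y_j$ have the same set of atoms, with each atom occurring at least as often in $y_j$.

Conversely, any locally correct finite prefix with two such rows extends to a model. Map the columns of its last row onto those of row $y_i$, preserving atoms, and repeat the strip from $y_i$ to $y_j$. This can be iterated forever, and each repetition fulfills all pending requests.

So validity of $\bar ABL$ and $\bar A\bar BL$ over $\mathbb N$ is not r.e. Finally, $\mathbb N$ is defined within SD by $⟨L⟩\top\wedge[L]⟨L⟩\top\wedge([\bar A]\bot\vee⟨\bar A⟩[\bar A]\bot)$. ∎

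We can now prove the classification.

**Theorem 16.** *Over Fin, the maximal finitely axiomatizable fragments of HS are exactly $A\bar AB\bar B$ and $A\bar AE\bar E$. Over SD, they are exactly $AB\bar B\bar L$, $\bar AE\bar EL$, and $A\bar A$. Over both classes they coincide with the maximal decidable fragments.*

*Proof.* These fragments are finitely axiomatizable by Theorems 9, 12, and 13 and by mirror symmetry.

A fragment included in neither $A\bar AB\bar B$ nor $A\bar AE\bar E$ contains or defines one of $D,\bar D,O,\bar O$. This follows from the equivalences

$$⟨D⟩\equiv⟨B⟩⟨E⟩,\quad⟨\bar D⟩\equiv⟨\bar B⟩⟨\bar E⟩,\quad⟨O⟩\equiv⟨E⟩⟨\bar B⟩,\quad⟨\bar O⟩\equiv⟨B⟩⟨\bar E⟩.$$

By Lemma 15, its logic is not r.e. over either class. This settles Fin.

Over SD it remains, by symmetry, to consider a fragment of $A\bar AB\bar B$ included in neither $AB\bar B\bar L$ nor $A\bar A$. It contains $\bar A$ and at least one of $B,\bar B$. If it contains $L$, Lemma 15 applies. Otherwise Theorem 14 applies. The last assertion follows from Proposition 1. ∎

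## 5 Conclusions

Over finite and over strongly discrete orders, every maximal decidable fragment of HS has a finite standard axiomatization, and no undecidable fragment has one. In particular, the logic $AB\bar B\bar L$ of [4] is maximal for deduction as well as for decidability. Derivations in $\mathbf{Ax}_{\rm Fin}$ admit no primitive recursive bound on their size, by the lower bound of [12].

Finite axiomatizability does not pass to subfragments, as Theorems 9 and 14 show over Fin. We have not classified all the non-maximal decidable fragments. The corresponding questions over dense orders, over all linear orders, and with point-intervals are also left open here.
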